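\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\widehat{K}}
\newcommand{\Sf}{\mathsf{S5}^{\bowtie}}
\newcommand{\MP}{\mathbf{MP}^{\bowtie}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\val}{\operatorname{val}}

\title{Impure Simplicial Complexes: Axiomatizing a Bound on Crashes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Impure simplicial complexes model distributed systems whose agents may crash. Randrianomentsoa, van~Ditmarsch, and Kuznets gave a complete axiom system~$\Sf$ for their three-valued epistemic logic, in which statements about dead agents are undefined. Fault-tolerant computing usually assumes that at most $f$ of the $n$ agents crash, but this logic cannot say that an agent is dead. We ask what such a bound does to the logic. We show that it changes the validities exactly when $f\le n-3$, and that it is axiomatized by adding a quorum rule with $f+1$ premises. For $1\le f\le n-3$, this number is optimal. Every complete finite schematic calculus whose rules are sound in each model has a rule with at least $f+1$ premises, even if arbitrary side conditions on definability are allowed. In the same range, no finite set of axiom schemes can replace the quorum rule.
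\end{abstract}

\section{Introduction}

This paper determines the three-valued epistemic logic of the simplicial complexes in which at most $f$ of $n$ agents are dead in any global state. The two extreme cases are known. Without crashes, the logic is multi-agent $\mathsf{S5}$ with a locality axiom~\cite{GLR21}. With arbitrarily many crashes, it is the system~$\Sf$ of Randrianomentsoa, van~Ditmarsch, and Kuznets~\cite{RDK}, in which modus ponens is subject to a condition on definability. They point out that what separates the two logics is the presence of dead agents, and not a variation in their number \cite[Remarks~2.3]{RDK}. We ask whether the number matters too. Can a logic that cannot say ``dead'' detect a bound on the dead, and what kind of inference does the bound require?

\paragraph{Knowledge and crashes}
In a simplicial model, vertices are local states and facets are global states. An agent without a vertex in a facet has crashed there. A bound on the number of crashes is a standard hypothesis in both the topological~\cite{HKR} and the epistemic~\cite{DM} analysis of synchronous systems. More generally, an \emph{adversary} prescribes which sets of agents may crash~\cite{DFGT}.

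In the two-valued logics of impure complexes~\cite{GLR22,GKLR23,GKLR}, the formula $K_a\bot$ says that $a$ is dead. A crash bound can then be written as a single formula, as is done for purity in~\cite{GKLR23}. The same is possible if the three-valued language is enriched with atoms for being alive~\cite{DKR,BDKR}. We work in the original three-valued language of~\cite{DK,RDK}, which cannot express death~\cite{DKR}. To our knowledge, the intermediate crash bounds have not been studied for it.

\paragraph{An example with one crash}
The tautology $\top_c:=p_c\lor\neg p_c$ is true where agent~$c$ is alive and undefined elsewhere. Thus $K_a(\top_c\to p_b)$ says that $p_b$ is true in those states considered by~$a$ in which $b$ and~$c$ are alive. For four agents $a,b,c,d$, consider
\begin{equation}\label{eq:ex}
K_a(\top_c\to p_b)\land K_a(\top_d\to p_b)\ \to\ p_b .
\end{equation}
Attach an $ab$-edge to a tetrahedron at the $a$-vertex, and make $p_b$ true in the tetrahedron only. Then \eqref{eq:ex} is false at the edge. If at most one agent crashes, however, then $c$ or~$d$ is alive, and \eqref{eq:ex} cannot be false.

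This argument by cases has no obvious counterpart in the language, because $\top_c\lor\top_d$ is defined only where \emph{both} agents are alive. It can be carried out by an inference rule with one premise for each case. Our main result is that such a rule is unavoidable.

\paragraph{Our results}
The \emph{quorum rule} infers $\phi$ from the premises $\top_u\to\phi$ for $f+1$ distinct agents~$u$.
\begin{enumerate}[(i)]
\item The logics for $f=0,\dots,n-2$ are pairwise different, and the last one is~$\Sf$ (Proposition~\ref{prop:chain}).
\item For every $f<n$, the system $\Sf$ with the quorum rule is sound and complete (Theorems~\ref{th:sound} and~\ref{th:complete}). The proof extends to all adversaries (Theorem~\ref{th:adv}).
\item Let $1\le f\le n-3$, and consider finite schematic calculi with arbitrary provisos on definability whose rules are sound in each model. Every such calculus that is complete has a rule with at least $f+1$ premises (Theorem~\ref{th:lower}). This remains true if we count only the premises that can be undefined throughout a model in which the conclusion is defined somewhere. The rules of~$\Sf$ have no such premises, so finitely many additional axiom schemes never suffice.
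\end{enumerate}
We use the completeness theorem of~\cite{RDK} and a simplicial form of the life trees of~\cite{BDKR}. The proof of~(ii) adapts the step-by-step method of modal logic, including the description of finite networks by formulae \cite[Sections~4.6--4.7]{BRV}. The heights used for~(iii) are modeled on the levels of balanced digraphs~\cite{HN}.

\paragraph{Outline}
Section~\ref{s:models} fixes the semantics and compares the crash bounds. Section~\ref{s:system} introduces the axiom system, whose soundness and completeness are the subjects of Sections~\ref{s:sound} and~\ref{s:complete}. Section~\ref{s:lower} proves the lower bound, and Section~\ref{s:concl} lists open questions. Two routine proofs are given in Appendix~\ref{s:app}.

\section{Impure Simplicial Models and Crash Bounds}\label{s:models}

We follow~\cite{DK,RDK}. Fix a set $A$ of $n\ge2$ agents and disjoint countably infinite sets $P_a$ of variables, one for each $a\in A$. Formulae are given by
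\[
\phi::=p_a\mid\neg\phi\mid(\phi\land\phi)\mid K_a\phi\qquad(a\in A,\ p_a\in P_a).
\]
The connectives $\lor$ and $\to$ are the usual abbreviations, and $\M_a\phi:=\neg K_a\neg\phi$. We put $\top_a:=p_a\lor\neg p_a$ for a fixed $p_a\in P_a$, and $\top_B:=\bigwedge_{a\in B}\top_a$ for non-empty $B\subseteq A$.

\begin{defi}[Simplicial model]
A \emph{complex} is a non-empty family of non-empty sets of vertices, called \emph{faces}, that is closed under non-empty subsets. It comes with a coloring $\chi$ of the vertices by agents that is injective on each face. Maximal faces are \emph{facets}. Two faces are \emph{$a$-adjacent} if they share a vertex of color~$a$. A \emph{model} is a complex with a valuation assigning a set $\ell(v)\subseteq P_{\chi(v)}$ to each vertex~$v$.
\end{defi}

\begin{defi}[Definability and truth]
Let $X$ be a face of a model.
\begin{itemize}
\item $p_a$ is defined at $X$ iff $X$ has an $a$-vertex $v$. It is then true iff $p_a\in\ell(v)$.
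\item $\neg\phi$ and $\phi\land\psi$ are defined at $X$ iff all their arguments are. They are then evaluated classically.
\item $K_a\phi$ is defined at $X$ iff $\phi$ is defined at some face $a$-adjacent to $X$. It is then true iff $\phi$ is true at every face $a$-adjacent to $X$ at which it is defined.
\end{itemize}
A formula is \emph{false} if it is defined and not true. It \emph{holds} in a model if it is false at no face, and it is \emph{valid} if it holds in every model. We write $\phi\ltimes\psi$ if, in all models, $\psi$ is defined wherever $\phi$ is. If also $\psi\ltimes\phi$, the two formulae are \emph{equidefinable}.
\end{defi}

Thus $\M_a\phi$ is true at $X$ iff $\phi$ is true at some $a$-adjacent face. Definability does not depend on the valuation, and it is unchanged when a subformula is replaced by an equidefinable one.

\begin{lem}[Monotonicity \cite{DK,RDK}]\label{lem:mono}
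If $X\subseteq Y$ are faces and $\phi$ is defined at $X$, then $\phi$ is defined at $Y$ and has the same truth value there.
\end{lem}

Hence it suffices to consider facets, both in the clause for $K_a$ and in deciding whether a formula holds in a model. We use this without further mention.

\begin{defi}[Crash bound]
Let $0\le f<n$. A model is \emph{$f$-resilient} if every facet has at least $n-f$ vertices. A formula is \emph{$f$-valid} if it holds in every $f$-resilient model.
\end{defi}

The $0$-resilient models are the pure models of~\cite{RDK}, and every model is $(n-1)$-resilient.

\begin{prop}[Visible crash bounds]\label{prop:chain}
If $f\le n-3$, some $f$-valid formula is not $(f+1)$-valid. If $f\ge n-2$, every $f$-valid formula is valid.
\end{prop}
\begin{proof}
For $f\le n-3$, choose distinct agents $a,b,u_0,\dots,u_f$. The formula
\[
\Bigl(\bigwedge_{i\le f}K_a(\top_{u_i}\to p_b)\Bigr)\to p_b
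\]
is not false at any facet containing some $u_i$, so it is $f$-valid. Take two facets with colors $A$ and $A\setminus\{u_0,\dots,u_f\}$ that share only their $a$-vertex, and make $p_b$ true in the first only. This model is $(f+1)$-resilient, and the formula is false at the second facet.

For $f\ge n-2$, the bound can be violated only by isolated vertices. Enlarge each of them, using new vertices, to a facet with all colors. Other components are unaffected. A formula defined at an isolated vertex $v$ mentions only the agent $\chi(v)$. In any model, its value at $v$ is obtained by erasing its modalities and consulting $\ell(v)$. So a countermodel remains a countermodel.
\end{proof}

We also need a geometric description of definability, which restates the life trees of~\cite{BDKR}. A \emph{map} between complexes is a function on vertices that preserves colors and sends faces to faces.

\begin{lem}[Life complex]\label{lem:life}
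For every formula $\phi$ there is a finite connected complex $T_\phi$ with a distinguished face, its \emph{root}, with the following property: $\phi$ is defined at a face $X$ of a model $\C$ iff some map $T_\phi\to\C$ sends the root into $X$. The colors of $T_\phi$ are the agents mentioned in $\phi$. The colors of the root are the agents of the variables and modalities that occur outside the scope of all modalities.
\end{lem}
\begin{proof}
See Appendix~\ref{s:app}.
\end{proof}

\section{Axiom System $\Sf_f$}\label{s:system}

The system $\Sf$ of~\cite{RDK} has as axioms all instances of propositional tautologies, the schemes $\mathbf T$, $\mathbf 4$, and $\mathbf 5$, and
\[
\begin{array}{ll}
K_ap_a\lor K_a\neg p_a,\\
K_a(\phi\to\psi)\to(K_a\phi\to\M_a\psi),\\
K_a(\phi\to\psi)\to(K_a\phi\to K_a\psi)&\text{provided }(\psi\land K_a\phi)\ltimes\phi .
\end{array}
\]
Its rules are
\[
\mathbf N\ \ \frac{\phi}{K_a\phi}
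\qquad\text{and}\qquad
\MP\ \ \frac{\phi\to\psi\qquad\phi}{\psi}\quad\text{provided }\psi\ltimes\phi .
\]
Beyond these rules, we use only the following result.

\begin{thm}[{\cite[Sections~4--5]{RDK}}]\label{th:RDK}
A formula is derivable in $\Sf$ iff it is valid.
\end{thm}

\begin{defi}[Axiom system $\Sf_f$]
For $0\le f<n$, the system $\Sf_f$ extends $\Sf$ by the \emph{quorum rule}
\[
\mathbf Q_f\ \ \frac{\top_{u_0}\to\phi\qquad\cdots\qquad\top_{u_f}\to\phi}{\phi}\qquad(u_0,\dots,u_f\text{ distinct agents}).
\]
Derivability in $\Sf_f$ is denoted by $\vdash_f$.
\end{defi}

For example, if $\phi$ is formula~\eqref{eq:ex}, then $\top_c\to\phi$ and $\top_d\to\phi$ are valid. One application of $\mathbf Q_1$ gives $\vdash_1\phi$.

\section{Soundness}\label{s:sound}

\begin{defi}[Sound rule]
A rule is \emph{$f$-sound} if, for each of its instances, the conclusion holds in every $f$-resilient model in which all premises hold.
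\end{defi}

\begin{thm}[Soundness]\label{th:sound}
The rules of $\Sf_f$ are $f$-sound. If\/ $\vdash_f\phi$, then $\phi$ is $f$-valid.
\end{thm}
\begin{proof}
If $K_a\phi$ is false at a face, then $\phi$ is false at an $a$-adjacent face. If $\psi$ is false at a face and $\psi\ltimes\phi$, then $\phi$ or $\phi\to\psi$ is false there. Finally, let $\phi$ be false at a facet of an $f$-resilient model. This facet has a vertex of some color $u_i$, so $\top_{u_i}\to\phi$ is false at it. The axioms are valid by Theorem~\ref{th:RDK}.
\end{proof}

Call $\phi$ \emph{consistent} if $\nvdash_f\neg\phi$. The next lemma contains all the derivations needed for completeness.

\begin{lem}[Consistent formulae]\label{lem:cons}
Let $\phi$ be consistent.
\begin{enumerate}[(a)]
\item $\phi$ is true at a face of some model, which need not be $f$-resilient.
\item If $\phi\ltimes\psi$ and, in all models, $\psi$ is true wherever $\phi$ is true, then $\psi$ is consistent.
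\item If $\phi\ltimes\theta$, then $\phi\land\theta$ or $\phi\land\neg\theta$ is consistent.
\item If $\phi=\M_a\psi$, then $\psi$ is consistent.
\item Among any $f+1$ agents there is an agent $u$ such that $\phi\land\top_u$ is consistent.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{s:app}.
\end{proof}

\section{Completeness via Networks}\label{s:complete}

Lemma~\ref{lem:cons}(e) lets us add an agent to a face that is too small. This makes new formulae defined, possibly far from that face. These formulae must receive truth values and witnesses, and the witnesses may be too small in turn. We therefore build the model in finite stages and describe each stage by a single formula.

\begin{defi}[Network]
A \emph{network} is a finite tree in which each node $t$ carries a non-empty set $A_t\subseteq A$ and a finite set $\Lambda_t$ of formulae, and each edge $st$ carries an agent from $A_s\cap A_t$. A \emph{placement} in a model assigns a face $X_t$ to each node so that $A_t\subseteq\chi(X_t)$, all formulae of $\Lambda_t$ are defined at $X_t$, and the ends of each $a$-edge receive $a$-adjacent faces. The placement is \emph{true} if, for each $t$, all formulae of $\Lambda_t$ are true at $X_t$.
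\end{defi}

Root a network at $t$. Working from the leaves, assign to each node $s$ the conjunction of $\top_{A_s}$, the formulae in $\Lambda_s$, and the formulae $\M_a\psi$ where $\psi$ is assigned to a child of $s$ along an $a$-edge. Let $\delta_t$ be the formula assigned to the root. By induction on the tree, $\delta_t$ is defined at $X$ iff there is a placement with $X_t=X$, and it is true at $X$ iff there is a true such placement.

If $st$ is an $a$-edge, then $\M_a\delta_t$ is defined wherever $\delta_s$ is defined and true wherever $\delta_s$ is true. By Lemma~\ref{lem:cons}(b) and~(d), if one $\delta_t$ is consistent, then all are. In that case we call the network consistent.

\begin{lem}[Extension]\label{lem:ext}
Each of the following steps can be performed at a node $t$ of a consistent network so that the network stays consistent.
\begin{enumerate}[(1)]
\item If $\delta_t\ltimes\theta$, add $\theta$ or $\neg\theta$ to $\Lambda_t$.
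\item If $\delta_t\ltimes p_a$, add $a$ to $A_t$.
\item If $K_a\theta\in\Lambda_t$, add $a$ to $A_t$ and attach to $t$, by an $a$-edge, a new node $s$ with $A_s=\{a\}$ and $\Lambda_s=\{\theta\}$. If $\neg K_a\theta\in\Lambda_t$, do the same with $\Lambda_s=\{\neg\theta\}$.
\item If $|A\setminus A_t|>f$, add some agent of $A\setminus A_t$ to $A_t$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1) and (4), use Lemma~\ref{lem:cons}(c) and~(e), respectively, and rearrange conjuncts by~(b). In (2) and (3), every placement extends to a placement of the new network, and every true placement extends to a true one. So (b) applies.
\end{proof}

Starting from a consistent network, perform these steps in an infinite sequence in which every combination of a node, a step, and a formula is attempted infinitely often. The result is a countable labeled tree, the \emph{limit}, whose labels we again denote by $A_t$ and $\Lambda_t$. Once $\delta_t\ltimes\theta$ holds at some stage, it holds at all later stages. So in the limit, $\theta$ is \emph{decided} at $t$: either $\theta\in\Lambda_t$ or $\neg\theta\in\Lambda_t$. By Lemma~\ref{lem:cons}(a),
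\begin{equation}\label{eq:coh}
\text{every finite stage has a true placement in some model.}
\end{equation}

\begin{defi}[Limit model]
For $a\in A_t$, let $[t]_a$ be the set of nodes joined to $t$ by a path of $a$-edges, including $t$. The pairs $(a,[t]_a)$ are the vertices of color $a$. The faces are the non-empty subsets of the sets
\[
Y_t:=\{(a,[t]_a)\mid a\in A_t\}.
\]
A variable $p_a$ is true at $(a,[t]_a)$ iff $p_a\in\Lambda_s$ for some $s\in[t]_a$.
\end{defi}

Every facet is of the form $Y_t$. By step~(4), the limit model is $f$-resilient.

\begin{lem}[Truth Lemma]\label{lem:truth}
For every node $t$ and formula $\theta$:
\begin{enumerate}[(a)]
\item if $\theta$ is defined at $Y_t$, then $\delta_t\ltimes\theta$ at some stage, so that $\theta$ is decided at $t$;
\item if $\theta\in\Lambda_t$, then $\theta$ is true at $Y_t$, and if $\neg\theta\in\Lambda_t$, then $\theta$ is false at $Y_t$.
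\end{enumerate}
\end{lem}
\begin{proof}
(a) We use induction on $\theta$. If $p_a$ is defined at $Y_t$, then $a\in A_t$ at some stage. The boolean cases are immediate. If $K_a\psi$ is defined at $Y_t$, then $\psi$ is defined at $Y_s$ for some $s\in[t]_a$. Take a stage that contains the path from $t$ to $s$ and at which $\delta_s\ltimes\psi$. In any placement of this stage, $\psi$ is defined at $X_s$, which is $a$-adjacent to $X_t$. Hence $\delta_t\ltimes K_a\psi$.

(b) We again use induction on $\theta$.

\emph{Variables.} If $p_a$ is decided at $t$, then $a\in A_t$ by step~(2). If $p_a\in\Lambda_t$, it is true by definition. If $\neg p_a\in\Lambda_t$, then by~\eqref{eq:coh} no $s\in[t]_a$ has $p_a\in\Lambda_s$, so $p_a$ is false.

\emph{Boolean connectives.} If a negation or conjunction is decided at $t$, so are its arguments, by step~(1). By~\eqref{eq:coh}, these decisions obey the truth tables. Apply the induction hypothesis.

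\emph{Knowledge.} If $\neg K_a\psi\in\Lambda_t$, step~(3) and the induction hypothesis give an $a$-adjacent face at which $\psi$ is false. If $K_a\psi\in\Lambda_t$, they give one at which $\psi$ is true, so $K_a\psi$ is defined at $Y_t$. Let $Y_s$ be any $a$-adjacent facet at which $\psi$ is defined. By~(a), $\psi$ is decided at $s$. Since $s\in[t]_a$, \eqref{eq:coh} excludes $\neg\psi\in\Lambda_s$. So $\psi\in\Lambda_s$, and $\psi$ is true at $Y_s$.
\end{proof}

\begin{thm}[Completeness]\label{th:complete}
Let $0\le f<n$. If $\phi$ is $f$-valid, then $\vdash_f\phi$.
\end{thm}
\begin{proof}
If $\nvdash_f\phi$, then $\neg\phi$ is consistent, since $\MP$ yields $\phi$ from $\neg\neg\phi$. Let $a$ be a color of the root of $T_\phi$, so that $\phi\ltimes\top_a$. The one-node network with $A_t=\{a\}$ and $\Lambda_t=\{\neg\phi\}$ is consistent by Lemma~\ref{lem:cons}(b). Its limit model is $f$-resilient, and $\phi$ is false at $Y_t$.
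\end{proof}

For $f=0$, the quorum rule restores ordinary modus ponens.

\begin{cor}
The system $\Sf$ with unrestricted modus ponens derives exactly the formulae that hold in all pure models.
\end{cor}
\begin{proof}
Since $\top_u$ is a tautology, modus ponens yields $\mathbf Q_0$. Conversely, modus ponens is $0$-sound, because every formula is defined at every facet of a pure model.
\end{proof}

The same proof covers any family $\mathcal A$ of possible sets of survivors. One example is the class of complexes whose facets all have a given dimension.

\begin{thm}[Adversaries]\label{th:adv}
Let $\mathcal A$ be a non-empty family of non-empty subsets of $A$. For every non-empty $B\subseteq A$ with $B\notin\mathcal A$, add to $\Sf$ the rule
\[
\text{from }\top_u\to\phi\text{ for all }u\in A\setminus B,\text{ infer }\phi,\qquad\text{provided }\phi\ltimes\top_B .
\]
The resulting system is sound and complete for the models in which $\chi(X)\in\mathcal A$ for every facet~$X$.
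\end{thm}
\begin{proof}
If $\phi$ is false at a facet $X$ of such a model, then $B\subsetneq\chi(X)$, so a premise is false at $X$. For completeness, the proof of Lemma~\ref{lem:cons}(e) now shows that if $\phi$ is consistent, $\phi\ltimes\top_B$, and $B\notin\mathcal A$, then $\phi\land\top_u$ is consistent for some $u\notin B$. As $\delta_t\ltimes\top_{A_t}$, step~(4) can be performed whenever $A_t\notin\mathcal A$. Each $A_t$ eventually stabilizes, so it belongs to $\mathcal A$ in the limit. The rest is unchanged.
\end{proof}

\section{Optimality of the Quorum Rule}\label{s:lower}

Since $\Sf$ relies on provisos, a lower bound should allow them too. We allow every proviso that depends only on definability, whether decidable or not.

\begin{defi}[Calculus]
A \emph{scheme} is built like a formula, with metavariables as additional atoms. A \emph{rule} consists of finitely many premise schemes, a conclusion scheme, and a \emph{proviso}. The proviso is a set of substitutions of formulae for metavariables that is closed under replacing the substituted formulae by equidefinable ones. Its members give the \emph{instances} of the rule. Axioms are rules without premises.

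A \emph{calculus} is a set of rules. It is \emph{bounded} if, for some $s$, each rule has at most $s$ premises and at most $s$ occurrences of modalities in its schemes.

A premise of an instance is \emph{speculative} if there is an $f$-resilient model in which the conclusion is defined somewhere and this premise is defined nowhere.
\end{defi}

Every finite calculus is bounded, and so are $\Sf$ and $\Sf_f$.

\begin{thm}[Lower bound]\label{th:lower}
Let $1\le f\le n-3$. If a bounded calculus of $f$-sound rules derives every $f$-valid formula, then one of its rules has an instance with at least $f+1$ speculative premises.
\end{thm}

The rules $\mathbf N$ and $\MP$ are $f$-sound and have no speculative premises. Both facts remain true if $\ltimes$ is interpreted over $f$-resilient models only. This gives the following consequence.

\begin{cor}[Axioms do not suffice]
Let $1\le f\le n-3$. No extension of $\Sf$ by finitely many axiom schemes, with or without provisos, derives exactly the $f$-valid formulae. The same holds if $\ltimes$ is interpreted over $f$-resilient models.
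\end{cor}

We first explain the idea of the proof. Consider a path that passes through $N$ faces, each one agent short of the crash bound. There are $(f+1)^N$ ways to add the missing agents. We write down a formula in which the two ends of the path exclude all of these ways, so that its negation is $f$-valid. For each way $g$ we build an $f$-resilient model $\C_g$, and we define a slightly incorrect evaluation that refutes this negation in every $\C_g$. A rule instance can notice the error for only a few $g$. Moreover, a formula is refuted either for all $g$ or for at most about a fraction $1/(f+1)$ of them. So $f$ premises cannot account for all $g$.

\paragraph{The models}
Fix $1\le f\le n-3$ and $N\ge2$, and put $L=6N$. Choose distinct agents $a,b,c,d$ and a set $D$ of $n-f-3$ further agents. Put
\[
B=\{a,d\}\cup D,\qquad U=A\setminus B,\qquad G=U^N .
\]
Then $|U|=f+1$ and $b,c\in U$. If $f=1$, let $e=d$. Otherwise choose $e\in U\setminus\{b,c\}$. A tuple $h\in G$ is \emph{even} or \emph{odd} according to the number of its coordinates equal to $b$.

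The agents $a,b,c$ and their vertices are called \emph{core}, and all others are \emph{auxiliary}. Each core vertex will have an integer \emph{height} $j$. Its color $c_j$ is $a$, $b$, or $c$ according as $j\equiv0,1,2\pmod3$. A vertex is \emph{private} if it lies in only one facet. A \emph{rung} is a facet consisting of two core vertices of consecutive heights and private vertices with the colors $D\cup\{e\}$.

\begin{defi}[Gadgets]
For $u\in U$, the complex $H_u$ is defined as follows (Figure~\ref{fig}). Subscripts of vertices are their heights.
\begin{itemize}
\item If $f\ge2$, join $x_0,\dots,x_6$ consecutively by rungs. Add a \emph{special} facet with colors $B\cup\{u\}$. It contains $x_3$, and it contains $x_4$ if $u=b$ and $x_2$ if $u=c$. Its auxiliary vertices are private.
\item If $f=1$, join $x_0,\dots,x_3$ by rungs, and join $x_3',x_4,x_5,x_6$ by rungs. Add two \emph{special} facets with colors $B\cup\{u\}$, one containing $x_3$ and the other $x_3'$. They share their $d$-vertex, and their remaining vertices are private. Their $u$-vertices have height $4$ if $u=b$ and height $2$ if $u=c$.
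\end{itemize}
For $h\in G$, let $S_h$ be the concatenation of $H_{h_1},\dots,H_{h_N}$. The heights in the $t$-th gadget are raised by $6(t-1)$, and the last vertex of each gadget is identified with the first vertex of the next.
\end{defi}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1pt}]
\node at (-1.5,0) {$f\ge2$:};
\fill[gray!25] (3,0)--(2.4,1)--(3.6,1)--cycle;
\draw (0,0)--(6,0);
\foreach \i in {0,...,6} \node[v] at (\i,0) {$x_{\i}$};
\begin{scope}[yshift=-1.8cm]
\node at (-1.5,0) {$f=1$:};
\fill[gray!25] (3,0)--(4,0)--(3.5,1)--cycle;
\fill[gray!25] (4,0)--(5,0)--(4.5,1)--cycle;
\draw (0,0)--(3,0) (5,0)--(8,0);
\foreach \i in {0,...,3} \node[v] at (\i,0) {$x_{\i}$};
\node[v] at (4,0) {$d$};
\node[v] at (5,0) {$x_3'$};
\foreach \i in {4,5,6} \node[v] at (\i+2,0) {$x_{\i}$};
\end{scope}
\end{tikzpicture}
\caption{The gadget $H_u$. Lines are rungs, and special facets are shaded. The upper picture shows the case $u\notin\{b,c\}$.}
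\label{fig}
\end{figure}

\begin{defi}[The models $\C_g$]
The \emph{lower copy} of $S_h$ is the complex generated by all its facets except the top rung. The \emph{upper copy} omits the bottom rung instead. For $g\in G$, take the disjoint union of $S_g$ and the lower and upper copies of $S_h$ for all $h\in G$. These parts are the \emph{strands}, and $S_g$ is the \emph{main} strand. Identify all vertices of height $0$, and identify all vertices of height $L$. The two resulting $a$-vertices are the \emph{ports} $0$ and $L$.

The lower copies with $h$ even and the upper copies with $h$ odd have \emph{mark} $1$. All other strands have mark $0$. A facet has the mark of its strand. In the model $\C_g$, a fixed variable $p_e$ is true exactly at the $e$-vertices of strands with mark $1$, and all other variables are false.
\end{defi}

Every facet has $n-f$ vertices, so $\C_g$ is $f$-resilient. Let $\hgt(Z)$ be the set of heights of the core vertices of a facet $Z$. The construction has the following properties.
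\begin{enumerate}[(H1)]
\item $\hgt(Z)$ consists of one integer or of two consecutive integers.
\item Facets that share an auxiliary vertex have the same heights and the same colors.
\item Facets that share a vertex other than a port lie in the same strand.
\end{enumerate}

\paragraph{Definability in the models}
Let $T$ be a finite connected complex with at least one core vertex. A map from $T$ to some $\C_g$ assigns a height to each core vertex of $T$. Any assignment $\eta$ that arises in this way, for some $g$, is an \emph{alignment} of $T$. An \emph{$\eta$-map} of a subcomplex is a map that sends each of its core vertices $y$ to a vertex of height $\eta(y)$.

\begin{lem}[Alignments]\label{lem:align}
Any two alignments of $T$ differ by a constant. Hence there are at most $L+1$ of them, and an alignment that takes both values $0$ and $L$ is the only one.
\end{lem}
\begin{proof}
Suppose that two core vertices of $T$ are adjacent or are joined by a path whose inner vertices are auxiliary. By (H1) and (H2), the heights of their images differ by at most $1$. The difference is therefore determined by their colors. Since $T$ is connected, all differences are determined. Finally, all heights lie between $0$ and $L$.
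\end{proof}

To \emph{cut} a complex at a set of vertices, delete these vertices and, for each remaining connected component, take the subcomplex generated by the original faces that meet it. Fix an alignment $\eta$. The \emph{pieces} of $T$ are obtained by cutting at the vertices of height $0$ or $L$. Each piece is connected and has a core vertex. Each face of $T$, other than a single vertex of height $0$ or $L$, lies in exactly one piece. By (H3),
\begin{equation}\label{eq:pieces}
\text{an $\eta$-map $T\to\C_g$ amounts to an independent $\eta$-map of each piece into some strand.}
\end{equation}
A piece is \emph{long} if it has vertices of both heights $0$ and $L$, and \emph{short} otherwise. For a piece $P$ and a set $I\subseteq\{0,1\}$, put
\begin{align*}
Q(P)&=\{h\in G\mid P\text{ has an $\eta$-map into }S_h\},\\
R(P,I)&=\{g\in G\mid P\text{ has an $\eta$-map into a strand of $\C_g$ with mark in }I\}.
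\end{align*}
A \emph{cube} is a subset of $G$ that is empty or is obtained by prescribing the values of some coordinates, possibly none. Cubes are closed under intersection. A cube other than $G$ has at most $(f+1)^{N-1}$ elements. A cube with at least two elements has a free coordinate, so it contains both even and odd tuples.

\begin{lem}[Pieces]\label{lem:pieces}
Let $P$ be a piece and $I\subseteq\{0,1\}$.
\begin{enumerate}[(a)]
\item $Q(P)$ and $R(P,I)$ are cubes, and $R(P,\{1\})$ is $\varnothing$ or $G$.
\item If $P$ is long, then $R(P,I)=Q(P)$ if $0\in I$, and $R(P,I)=\varnothing$ otherwise.
\item If $P$ is short, then $R(P,I)=G$ or $|R(P,I)|\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
We first show that $Q(P)$ is a cube.

Let $f=1$. Each multiple of $6$ between $0$ and $L$ is the height of exactly one vertex of $S_h$. So we may cut $P$ at these heights and map the resulting parts independently. A part with a core vertex of some other height can only go into the gadget containing that height, and thus constrains one coordinate of $h$. The auxiliary vertices of any other part can only go into a rung, so that part does not depend on $h$. Hence $Q(P)$ is a product of subsets of $U$. Since $|U|=2$, it is a cube.

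Let $f\ge2$. Then $S_h$ has one core vertex of each height, consecutive ones are joined by rungs, and all auxiliary vertices are private. Consider a connected component $C$ of the auxiliary vertices of $P$, and let $J\ne\varnothing$ be the set of heights of its core neighbors. We have $h\in Q(P)$ iff, for every such $C$, some facet of $S_h$ has all the heights in $J$ and all the colors of $C$. If a rung does, then $C$ imposes no condition. Otherwise a special facet is needed. This requires $J\subseteq\{6t-4,6t-3,6t-2\}$ for some $t$, which is then unique, and
\[
\chi(C)\cup\{c_j\mid j\in J\}\subseteq B\cup\{h_t\}.
\]
This inclusion holds for no value of $h_t$, for one value, or for all values. Hence $Q(P)$ is a cube.

The copies are the same in all models $\C_g$. So $R(P,I)=G$ if $P$ has an $\eta$-map into a copy with mark in $I$. Otherwise only the main strand is available, and $R(P,I)$ is $Q(P)$ or $\varnothing$ according as $0\in I$ or not. This proves~(a). It also proves~(b), because no copy contains both ports.

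For~(c), suppose that $P$ has no vertex of height $L$. An $\eta$-map $P\to S_h$ then yields one into the lower copy of $S_h$: redirect the auxiliary vertices of the top rung to those of the rung below it. If $|Q(P)|\ge2$, then $Q(P)$ contains an odd tuple, so $P$ has an $\eta$-map into a copy with mark $0$. By the preceding paragraph, $R(P,I)$ is then $\varnothing$ or $G$. If $|Q(P)|\le1$, that paragraph gives the claim directly. If $P$ has no vertex of height $0$, use upper copies and an even tuple.
\end{proof}

\begin{lem}[Ports]\label{lem:ports}
For every formula $\theta$ and port $j$ there is a set $\mu_j(\theta)\subseteq\{0,1\}$ such that the following holds for all $g\in G$ with at most one exception. If $K_a\theta$ is defined at port $j$ of $\C_g$, then $\mu_j(\theta)$ is the set of marks of those facets through this port at which $\theta$ is defined.
\end{lem}
\begin{proof}
Consider the maps from $T_{\theta\land p_a}$ to the models $\C_g$ that send the $a$-vertex of the root to port $j$. We may assume that there is one. By Lemma~\ref{lem:align}, they all have the same alignment. If the root is a single vertex, then $\theta$ is defined at all facets through the port or at none, and we take $\mu_j(\theta)=\{0,1\}$.

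Otherwise the root lies in a piece $P$. If $K_a\theta$ is defined at the port of $\C_g$, then all pieces can be mapped into $\C_g$. By~\eqref{eq:pieces}, the set of marks in question is then $\{\kappa\mid g\in R(P,\{\kappa\})\}$. If $P$ is long, this set is $\{0\}$. If $P$ is short, it is independent of $g$ with at most one exception, by Lemma~\ref{lem:pieces}(a) and~(c).
\end{proof}

\paragraph{Generic values}
Fix such sets $\mu_j(\theta)$. We now evaluate formulae as if the exception in Lemma~\ref{lem:ports} never occurred.

\begin{defi}[Generic value]
For an integer $i$ and a mark $\kappa$, define $\val(\theta,i,\kappa)\in\{0,1\}$ by recursion on $\theta$.
\begin{itemize}
\item $\val(p_e,i,\kappa)=\kappa$, and all other variables have value $0$.
\item Negation and conjunction are evaluated classically.
\item If $w$ is auxiliary, then $\val(K_w\theta,i,\kappa)=\val(\theta,i,\kappa)$.
\item If $w$ is core, let $j\in\{i-1,i,i+1\}$ satisfy $c_j=w$. With $\min\varnothing=1$, put
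\[
\val(K_w\theta,i,\kappa)=
\begin{cases}
\val(\theta,j,\kappa)&\text{if }j\notin\{0,L\},\\
\min\{\val(\theta,j,\kappa')\mid\kappa'\in\mu_j(\theta)\}&\text{if }j\in\{0,L\}.
\end{cases}
\]
\end{itemize}
\end{defi}

If $\theta$ is defined at a facet $Z$ of $\C_g$ with mark $\kappa$, then $\val(\theta,i,\kappa)$ is the same for all $i\in\hgt(Z)$. This follows by induction on $\theta$. For an auxiliary modality, use (H2) and (H3). For a core modality $K_w$, the number $j$ is the height of the $w$-vertex of $Z$, whichever $i$ is used. We denote the common value by $\val(\theta,Z)$ and put
\[
F(\theta)=\{g\in G\mid \theta\text{ is defined at some facet $Z$ of $\C_g$ with }\val(\theta,Z)=0\}.
\]

\begin{lem}[Gap]\label{lem:gap}
Suppose that $F(\theta)\ne G$. Then $|F(\theta)|\le(f+1)^{N-1}+L+1$. If, in addition, $\theta$ is defined somewhere in every $\C_g$, then $|F(\theta)|\le L+1$.
\end{lem}
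\begin{proof}
Suppose first that $\theta$ mentions no core agent. By (H2), its definability at a facet depends only on the colors of the facet. Its generic value depends only on the mark. Every facet of a main strand has the same colors as some facet of a copy with mark $0$. So $F(\theta)$ is $\varnothing$ or $G$.

Otherwise, choose a core vertex $z$ of $T_\theta$ at least distance from the root. If a map with alignment $\eta$ sends the root into a facet $Z$, then $\eta(z)\in\hgt(Z)$ by (H2). Hence $\val(\theta,Z)=0$ iff the mark of $Z$ belongs to
\[
I_\eta=\{\kappa\mid\val(\theta,\eta(z),\kappa)=0\}.
\]
Let $F_\eta$ consist of those $g\in F(\theta)$ that are witnessed by a map with alignment $\eta$, so that $F(\theta)=\bigcup_\eta F_\eta$. If the root lies in a unique piece $P_0$ and is not a single vertex of height $0$ or $L$, then \eqref{eq:pieces} gives
\begin{equation}\label{eq:F}
F_\eta=R(P_0,I_\eta)\cap\bigcap_{P\ne P_0}R(P,\{0,1\}).
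\end{equation}
If the root is such a single vertex, then $\theta$ is a boolean combination of variables of $a$ and formulae $K_a\psi$. Its generic value at a port does not depend on the mark. So $F_\eta$ is empty or is the intersection of all the sets $R(P,\{0,1\})$, and the arguments below apply equally.

If no alignment takes both values $0$ and $L$, then all pieces are short. Since $F_\eta\ne G$, Lemma~\ref{lem:pieces}(c) gives $|F_\eta|\le1$ for every $\eta$. By Lemma~\ref{lem:align}, $|F(\theta)|\le L+1$.

If some alignment $\eta$ takes both values, it is the only alignment. Then $F(\theta)=F_\eta$ is a cube other than $G$, which proves the first bound. If $\theta$ is defined somewhere in every $\C_g$, then $Q(P)=G$ for every long piece $P$. By Lemma~\ref{lem:pieces}(b) and~(c), each set intersected in~\eqref{eq:F} is then $G$ or has at most one element. Hence $|F(\theta)|\le1$.
\end{proof}

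The next lemma shows that sound rules almost respect generic values. The modalities inside substituted formulae are handled by fresh variables, so only the modalities displayed in the rule can cause errors.

\begin{lem}[Rules]\label{lem:rules}
Consider an instance, with premises $\pi_1,\dots,\pi_r$ and conclusion $\tau$, of an $f$-sound rule with at most $s$ occurrences of modalities. Then all but at most $2s$ elements of $F(\tau)$ belong to $F(\pi_1)\cup\dots\cup F(\pi_r)$.
\end{lem}
\begin{proof}
Let $\Sigma$ be the substitution giving the instance. For each subscheme $K_a\sigma$ of the rule and each port, discard the exceptional tuple of Lemma~\ref{lem:ports} for the formula $\sigma\Sigma$, if there is one. At most $2s$ tuples are discarded. Let $g\in F(\tau)$ be any other tuple.

Each substituted formula is a boolean combination of variables and formulae $K_w\psi$. Replace each of these formulae $K_w\psi$ by
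\[
q\land(K_w\psi\lor\neg K_w\psi),
\]
where $q\in P_w\setminus\{p_e\}$ is a fresh variable, different for different formulae. The replacement is equidefinable with $K_w\psi$. So the resulting substitution $\Sigma^*$ also satisfies the proviso.

Where $K_w\psi$ is defined, $\val(K_w\psi,Z)$ depends only on the $w$-vertex of $Z$. At a port this holds by definition, and elsewhere it follows from (H2) and (H3). Give $q$ this value at that vertex, and leave the rest of $\C_g$ unchanged. The resulting model $\C_g^*$ is $f$-resilient.

For each subscheme $\sigma$ of the rule, $\sigma\Sigma^*$ and $\sigma\Sigma$ are equidefinable. We claim that, at every facet $Z$ where they are defined,
\[
\text{the truth value of $\sigma\Sigma^*$ at $Z$ in $\C_g^*$ is }\val(\sigma\Sigma,Z).
\]
For variables and metavariables this holds by construction, and the boolean steps are immediate. Consider $K_w\sigma$, and let $y$ be the $w$-vertex of $Z$. By the induction hypothesis, the truth value of $K_w\sigma\Sigma^*$ is the minimum of $\val(\sigma\Sigma,Z')$ over the facets $Z'\ni y$ at which $\sigma\Sigma$ is defined. There is at least one such facet.
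\begin{itemize}
\item If $y$ is not a port, all these facets have the mark $\kappa$ of $Z$. Let $i$ be the height of $y$ if $y$ is core, and any element of $\hgt(Z)$ otherwise. Then $i\in\hgt(Z')$ for all of them. So the minimum is $\val(\sigma\Sigma,i,\kappa)=\val(K_w\sigma\Sigma,Z)$.
\item If $y$ is port $j$, the marks of these facets form the set $\mu_j(\sigma\Sigma)$, because $g$ was not discarded. Again the minimum is $\val(K_w\sigma\Sigma,Z)$.
\end{itemize}
This proves the claim.

Since $g\in F(\tau)$, the conclusion of the $\Sigma^*$-instance is false at a facet of $\C_g^*$. By $f$-soundness, one of its premises is false at some facet. By the claim, $g\in F(\pi_i)$ for the corresponding $i$.
\end{proof}

\begin{lem}[A generically refuted validity]\label{lem:formula}
There is an $f$-valid formula $\phi$ with $F(\phi)=G$.
\end{lem}
\begin{proof}
Let $w_0w_1\cdots w_{8N}$ be the word $(abcadabc)^Na$, and put $m=8N-1$. For $h\in G$ and $0\le i\le m$, define
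\[
(E_i,E_i^h)=
\begin{cases}
(B,\ B\cup\{h_t\})&\text{if }i=8t-5\text{ for some }t,\\
(\{w_i,w_{i+1}\},\ \{w_i,w_{i+1}\})&\text{otherwise.}
\end{cases}
\]
The indices $8t-5$ are those with $w_iw_{i+1}=ad$. Put
\begin{align*}
\mathit{up}_h&=\top_{E_0^h}\land\M_{w_1}\bigl(\top_{E_1^h}\land\dots\land\M_{w_{m-1}}\top_{E_{m-1}^h}\cdots\bigr),
&\alpha&=\bigwedge_{h\text{ even}}K_a(\mathit{up}_h\to p_e),\\
\mathit{down}_h&=\top_{E_m^h}\land\M_{w_m}\bigl(\top_{E_{m-1}^h}\land\dots\land\M_{w_2}\top_{E_1^h}\cdots\bigr),
&\omega&=\bigwedge_{h\text{ odd}}K_a(\mathit{down}_h\to p_e),
\end{align*}
and let $\phi=\neg\psi$, where
\[
\psi=\top_{E_0}\land\neg p_e\land\alpha\land\M_{w_1}\bigl(\top_{E_1}\land\dots\land\M_{w_m}(\top_{E_m}\land\neg p_e\land\omega)\cdots\bigr).
\]

\emph{The formula $\phi$ is $f$-valid.} Suppose that $\psi$ is true in an $f$-resilient model. Then there are facets $X_0,\dots,X_m$ such that $E_i\subseteq\chi(X_i)$ and each $X_{i-1}$ is $w_i$-adjacent to $X_i$. Moreover, $\neg p_e\land\alpha$ is true at $X_0$ and $\neg p_e\land\omega$ is true at $X_m$. Since $|U|=f+1$, each $X_{8t-5}$ has a color $h_t\in U$. For the resulting tuple $h$, the formula $\mathit{up}_h$ is true at $X_0$ and $\mathit{down}_h$ is true at $X_m$. This contradicts $\alpha$ if $h$ is even and $\omega$ if $h$ is odd.

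\emph{The formulae $\mathit{up}_h$ and $\mathit{down}_h$ identify $h$.} We claim that $\mathit{up}_h$ is defined at the bottom rung of a strand of $\C_g$ through port $0$ iff the strand is $S_h$ or its lower copy. In such a strand, we obtain witnessing faces by following the rungs upwards and using the special facets for the steps $ad$ and $da$.

Conversely, take witnessing faces $X_0,\dots,X_{m-1}$. They contain a walk $y_0,\dots,y_m$ with $\chi(y_i)=w_i$ and $y_i,y_{i+1}\in X_i$. By (H1) and (H2), its core vertices have the heights $0,1,2,3,3,4,5,6,\dots,L-1$. It never returns to a port, so it stays in one strand. If $f\ge2$, only special facets have the color $d$, so $X_{8t-5}$ is the special facet of the $t$-th gadget. Let $f=1$, and name vertices and heights as within the $t$-th gadget. The vertex $y_{8t-5}$ is $x_3$, since it is reached through heights $1,2$. The vertex $y_{8t-3}$ is $x_3'$, since it is followed by heights $4,5$. So $y_{8t-4}$ is the shared $d$-vertex, and $X_{8t-5}$ is again special. In both cases its colors show that the $t$-th gadget is $H_{h_t}$. This proves the claim.

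The same argument, applied to the walk $y_{m+1},\dots,y_1$, proves the corresponding claim for $\mathit{down}_h$, top rungs, and upper copies.

\emph{Generic values.} It follows that $\alpha$ and $\omega$ are defined at their respective ports in every $\C_g$. If $h$ is even and $g\ne h$, the only facet through port $0$ at which $\mathit{up}_h\to p_e$ is defined lies in the lower copy of $S_h$, which has mark $1$. As $|G|\ge3$, this forces $\mu_0(\mathit{up}_h\to p_e)=\{1\}$. Likewise, $\mu_L(\mathit{down}_h\to p_e)=\{1\}$ for odd $h$. Since $p_e$ has generic value $1$ at mark $1$, we obtain
\[
\val(\alpha,0,0)=\val(\omega,L-1,0)=1 .
\]
The modalities $\M_{w_1},\dots,\M_{w_m}$ displayed in $\psi$ lead through the heights $1,\dots,L-1$ and keep the mark $0$. Hence $\val(\psi,0,0)=1$. Finally, following the main strand shows that $\psi$ is defined at its bottom rung in every $\C_g$. Thus $F(\phi)=G$.
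\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $s$ bound the calculus, and suppose that every instance has at most $f$ speculative premises. Choose $N\ge2$ with $(f+1)^{N-1}>s(6N+3)$. We show by induction on derivations that $F(\tau)\ne G$ for every derivable $\tau$.

Suppose that $\tau$ is inferred from premises $\pi_i$ with $F(\pi_i)\ne G$, possibly from none, and that $F(\tau)=G$. Then $\tau$ is defined somewhere in every $\C_g$, and so is each premise that is not speculative. Lemmas~\ref{lem:gap} and~\ref{lem:rules} give
\[
(f+1)^N=|F(\tau)|\le 2s+s(L+1)+f(f+1)^{N-1}.
\]
Thus $(f+1)^{N-1}\le s(6N+3)$, contrary to the choice of $N$. So the $f$-valid formula of Lemma~\ref{lem:formula} is not derivable.
\end{proof}

\section{Conclusions and Future Work}\label{s:concl}

Although the three-valued language cannot say that an agent is dead, its logic detects every crash bound $f\le n-3$. One quorum rule axiomatizes each bound. For $1\le f\le n-3$, the bound can even be recovered from the form of the possible axiomatizations: $f+1$ is the least $k$ for which there is a complete bounded calculus of $f$-sound rules with at most $k$ premises each.

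Our lower bound concerns rules that are sound in each model, as the rules of $\Sf$ and $\Sf_f$ are. We do not know whether it extends to rules that merely preserve $f$-validity. It also remains open how many premises are needed for an arbitrary adversary, where Theorem~\ref{th:adv} gives only an upper bound.

\begin{thebibliography}{99}

\bibitem{BDKR} M.~B\'ilkov\'a, H.~van Ditmarsch, R.~Kuznets, and R.~Randrianomentsoa. Bisimulation for impure simplicial complexes. In \emph{Advances in Modal Logic}, 2024. arXiv:2406.16785.

\bibitem{BRV} P.~Blackburn, M.~de Rijke, and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{DFGT} C.~Delporte-Gallet, H.~Fauconnier, R.~Guerraoui, and A.~Tielmann. The disagreement power of an adversary. \emph{Distributed Computing} 24, 2011.

\bibitem{DK} H.~van Ditmarsch and R.~Kuznets. Wanted dead or alive: epistemic logic for impure simplicial complexes. arXiv:2103.03032.

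\bibitem{DKR} H.~van Ditmarsch, R.~Kuznets, and R.~Randrianomentsoa. On two- and three-valued semantics for impure simplicial complexes, 2023. arXiv:2310.00989.

\bibitem{DM} C.~Dwork and Y.~Moses. Knowledge and common knowledge in a Byzantine environment: crash failures. \emph{Information and Computation} 88, 1990.

\bibitem{GKLR23} \'E.~Goubault, R.~Kniazev, J.~Ledent, and S.~Rajsbaum. Semi-simplicial set models for distributed knowledge. In \emph{LICS}, 2023. arXiv:2303.14976.

\bibitem{GKLR} \'E.~Goubault, R.~Kniazev, J.~Ledent, and S.~Rajsbaum. Simplicial models for the epistemic logic of faulty agents. arXiv:2311.01351.

\bibitem{GLR21} \'E.~Goubault, J.~Ledent, and S.~Rajsbaum. A simplicial complex model for dynamic epistemic logic to study distributed task computability. \emph{Information and Computation} 278, 2021.

\bibitem{GLR22} \'E.~Goubault, J.~Ledent, and S.~Rajsbaum. A simplicial model for $\mathsf{KB4}_n$: epistemic logic with agents that may die. In \emph{STACS}, 2022. arXiv:2108.10293.

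\bibitem{HN} P.~Hell and J.~Ne\v{s}et\v{r}il. \emph{Graphs and Homomorphisms}. Oxford University Press, 2004.

\bibitem{HKR} M.~Herlihy, D.~Kozlov, and S.~Rajsbaum. \emph{Distributed Computing Through Combinatorial Topology}. Morgan Kaufmann, 2013.

\bibitem{RDK} R.~Randrianomentsoa, H.~van Ditmarsch, and R.~Kuznets. Impure simplicial complexes: complete axiomatization. \emph{Logical Methods in Computer Science} 19(4:3), 2023. arXiv:2211.13543.

\end{thebibliography}

\appendix
\section{Additional Proofs}\label{s:app}

\begin{proof}[Proof of Lemma~\ref{lem:life}]
Let $T_{p_a}$ be a single $a$-vertex, which is also its root, and let $T_{\neg\phi}=T_\phi$.

To form $T_{\phi\land\psi}$, take disjoint copies of $T_\phi$ and $T_\psi$ and identify root vertices of equal color. Add the union of the two roots, with its non-empty subsets, and make it the new root. Two maps that send the old roots into $X$ agree on the identified vertices, because $X$ has at most one vertex of each color. So they combine into a map that sends the new root into $X$. Conversely, such a map restricts to the two parts.

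Let $T_{K_a\phi}$ be the complex $T_{\phi\land p_a}$ with its root reduced to the $a$-vertex. A map sends this vertex into $X$ iff it sends the old root onto a face $a$-adjacent to $X$. By the induction hypothesis, such a map exists iff $\phi$ is defined at a face $a$-adjacent to $X$.

Connectedness and the statements about colors are preserved at each step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
In each case we assume that the claim fails and derive $\neg\phi$.
\begin{enumerate}[(a)]
\item If $\phi$ is never true, then $\neg\phi$ is valid. It is derivable by Theorem~\ref{th:RDK}.
\item The formula $\neg\psi\to\neg\phi$ is valid and hence derivable. Since $\neg\phi\ltimes\neg\psi$, the rule $\MP$ yields $\neg\phi$ from $\neg\psi$.
\item Apply $\MP$ twice to the tautology $\neg(\phi\land\theta)\to(\neg(\phi\land\neg\theta)\to\neg\phi)$. The provisos hold because all formulae involved are equidefinable with $\phi$.
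\item From $\neg\psi$, the rule $\mathbf N$ gives $K_a\neg\psi$. A tautology and $\MP$ then give $\neg\neg K_a\neg\psi$, which is $\neg\phi$.
\item From $\neg(\phi\land\top_u)$, a tautology and $\MP$ give the equidefinable formula $\top_u\to\neg\phi$. Having this for all $f+1$ agents, apply $\mathbf Q_f$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
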